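# Shortlisted Domain Shrinking and the Optimal Logarithmic Factor in Kernel Bandit Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy sequential optimization of a Hölder-smooth function of bounded norm in a reproducing kernel Hilbert space. For a general kernel with maximum information gain $\gamma_T$, the best known regret bound is $O(\sqrt{T\gamma_T\log T})$. We give a domain-shrinking algorithm with regret $O(\sqrt{T\gamma_T\log T/\log\log T})$. We also construct a single kernel on which every algorithm incurs regret of this order at all large horizons, so a general $O(\sqrt{T\gamma_T})$ bound is impossible. More precisely, we determine up to constants the best guarantee that can be expressed through the horizon, the information gain, the smoothness and the confidence level. The lower bound rests on an $\Omega(\sqrt{nT\log(K/n)})$ bound for linear bandits with $K$ fixed actions in $\mathbb R^n$.

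## 1 Introduction

Let $f$ be an unknown function on $\mathcal X=[0,1]^d$ that can be evaluated only with noise. A learner selects points $x_1,\dots,x_T$ one at a time and pays the cumulative regret
$$R(T)=\sum_{t=1}^T\big[\max_{\mathcal X}f-f(x_t)\big].$$
We ask how small $R(T)$ can be made when $f$ lies in the reproducing kernel Hilbert space (RKHS) of an arbitrary kernel.

### 1.1 Gaussian Process Models

Gaussian process (GP) methods estimate $f$ by a posterior mean and measure the difficulty of a kernel by its maximum information gain $\gamma_T$. The classical analysis of GP-UCB gives regret $\tilde O(\gamma_T\sqrt T)$ [2, 3]. For Hölder continuous $f$, Salgia, Vakili and Zhao [1, Theorem 1] state the bound
$$O\Big(\sqrt{T\gamma_T}\,\log T\,\big(\log T+\sqrt{\log T\log(1/\delta)}\big)\Big)$$
with probability $1-\delta$ for their algorithm GP-ThreDS. Other algorithms with regret $\tilde O(\sqrt{T\gamma_T})$ appear in [4, 5, 6].

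The sharpest general results we know are those of Ma and Scarlett [7]. Adapting [5], they obtain $O(\sqrt{T\gamma_T\log T})$ under a Hölder condition, and they remove the logarithm for several particular kernels. They also prove a lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ for every nonconstant continuous kernel. This leaves open whether any factor beyond $\sqrt{T\gamma_T}$ is ever needed.

### 1.2 Main Results

We show that such a factor is needed, and we find its exact order. At a fixed confidence level the general bounds compare as follows.

| Result | Factor multiplying $\sqrt{T\gamma_T}$ |
|---|---|
| GP-ThreDS [1] | $\log^2T$ |
| Best previous bound [5, 7] | $\sqrt{\log T}$ |
| Theorem 1, for every kernel | $\sqrt{\log T/\log\log T}$ |
| Theorem 3, lower bound for one fixed kernel | $\sqrt{\log T/\log\log T}$ |

The full answer is finer. Let $f$ have smoothness $\alpha>0$, put $\beta=d/(2\alpha+d)$, and let $\log(1+T)\le\gamma\le T^\beta$. At fixed confidence, the optimal guarantee over all kernels with $\gamma_T\le\gamma$ is
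$$\Theta\left(\sqrt{\frac{T\gamma\,\ell}{\log(1+\ell)}}\right),\qquad \ell=1+\min\left\{\frac{\gamma}{\log(1+\gamma)},\ \log\frac{T^\beta}{\gamma}\right\}.$$
Theorems 1 and 2 prove this and give the exact dependence on $\delta$. We also treat functions with no assumed smoothness, for which the optimal guarantee is $\Theta(\gamma\sqrt T/\log\gamma)$ when $\gamma\le\sqrt T$.

Optimality here refers to guarantees valid for all kernels with a given information gain. Particular kernels can have smaller regret.

The upper bound has two sources. First, the algorithm uses no uniform confidence band: it controls only the average of the largest estimation errors, and obtains its pruning threshold from a shortlist. Second, its designs contain only $O(\gamma/\log(1+\ell))$ distinct points.

### 1.3 Related Work

Pruning against an estimate of the optimal value comes from [1]. Epochs with nonadaptive designs are used in [5, 6], and the bias and noise decomposition we use appears in [8]. Our design rule is a regularized relative of determinant local search for volumetric spanners [9]. We also use barycentric spanners [10] and local polynomial approximation, as in [11]. The shortlist resembles median elimination [12], and the index rule run on it is in the spirit of MOSS [13].

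Kernel-specific lower bounds appear in [14, 15, 16]. Our use of bump functions follows [14, 15].

For linear bandits with $K$ actions in $\mathbb R^n$, Ito [17] obtained an expected regret bound $O(\sqrt{nT\log(K/n)})$ by a different method. To our knowledge, earlier lower bounds of this order need $K=O(n)$, exponentially many actions, or changing action sets [17, 18, 19]. Our proof starts from a Gaussian prior, as in [18], and replaces it by a random finite sample. That step is related to channel resolvability [20]. The new point is that one sample works against all adaptive policies.

## 2 Problem Statement

### 2.1 Problem Formulation

The kernel $k$ is continuous and $k(x,x)\le1$. A query returns $y_t=f(x_t)+\eta_t$, where the $\eta_t$ are i.i.d. and $1$-sub-Gaussian. We assume $\|f\|_k\le1$, so $|f|\le1$.

For $\alpha>0$, call $f$ **$\alpha$-smooth** if, on every axis-parallel cube in $\mathcal X$ of side $w$, it is uniformly within $w^\alpha$ of a polynomial of degree at most $\lfloor\alpha\rfloor$. Up to a constant, this includes the Hölder condition of [1]. General norm, noise and smoothness constants are handled by dividing the observations by the largest of them.

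We write $\log_+u=\max\{\log u,0\}$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $\alpha$.

### 2.2 Preliminaries on Gaussian Processes

The maximum information gain is
$$\gamma_t=\sup_{x_1,\dots,x_t}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j\le t}\big).$$
Another fixed noise variance in this definition changes $\gamma_t$ by at most a constant factor.

Fix a finite set $Z$ with Gram matrix $K_Z$, and a model noise variance $\epsilon^2$. The posterior mean at $x$ weights the observations by $w(x)=(K_Z+\epsilon^2I)^{-1}k_Z(x)$, where $k_Z(x)=(k(z,x))_{z\in Z}$. Completing the square shows that the posterior variance is
$$\sigma_Z^2(x)=\min_w\Big\{\Big\|k(x,\cdot)-\sum_{z\in Z}w_zk(z,\cdot)\Big\|_k^2+\epsilon^2|w|^2\Big\},\tag{1}$$
with minimizer $w(x)$. For $x\notin Z$, the Schur complement formula gives
$$\det(I+\epsilon^{-2}K_{Z\cup\{x\}})=\det(I+\epsilon^{-2}K_Z)\,\big(1+\epsilon^{-2}\sigma_Z^2(x)\big).\tag{2}$$

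## 3 The GP-ShoDS Algorithm

Section 3.1 describes the epochs of GP-ShoDS (Shortlisted Domain Shrinking). Sections 3.2 and 3.3 specify its two sampling routines.

### 3.1 Shortlisted domain shrinking

The parameters are an integer $n\ge1$ and a real $\ell\ge1$. Put $\epsilon_*=\sqrt{n\ell/T}$. If $\epsilon_*>1$, the algorithm queries arbitrarily. Assume from now on that $\epsilon_*\le1$.

Fix a finite set $S_1$ on which every $f$ in the unit ball comes within $1/T$ of its maximum. Such a set exists because $k$ is continuous, and its size will not enter the bounds. This is the only use of continuity of $k$. For Hölder continuous $f$, a fine grid serves equally well.

Partition $\mathcal X$ into $N=\lceil\epsilon_*^{-1/\alpha}\rceil^d$ congruent cubes, called *cells*. Set
$$q=\binom{d+\lfloor\alpha\rfloor}{d},\qquad H_0=\min\{n,\log_+(N/n)\}.$$
Choose $J$ with $2^{J-1}\epsilon_*\in(1/2,1]$. For $j=1,\dots,J$, define
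$$\epsilon_j=2^{J-j}\epsilon_*,\qquad \lambda_j=\ell+H_0+J-j+\log(16q),\qquad m_j=\lceil\lambda_j/\epsilon_j^2\rceil.$$

Epoch $j$ has four steps.

1. **Estimation.** Build an estimate $\hat f$ on $S_j$ from fresh samples (Section 3.2).
2. **Shortlisting.** In each cell that meets $S_j$, take a point of $S_j$ maximizing $\hat f$. Keep the $n$ of these points with the largest estimates, or all of them if there are fewer.
3. **Threshold estimation.** Run the index rule on the shortlist for $nm_j$ rounds (Section 3.3). Let $\tau$ be the average of these observations.
4. **Pruning.** Set $S_{j+1}=\{x\in S_j:\hat f(x)\ge\tau-7q\epsilon_j\}$. If this set is empty, keep $S_j$.

The algorithm stops after $T$ queries. This happens by the end of epoch $J$, since $nm_J\ge T$. We now drop the epoch index.

### 3.2 Estimating the function

Let $\psi(x)\in\mathbb R^q$ list the monomials of degree at most $\lfloor\alpha\rfloor$. In each cell $Q$ meeting $S$, choose points of $S\cap Q$ whose vectors $\psi(z)$ form a maximum-volume basis of the span of $\psi(S\cap Q)$. Call these at most $q$ points the *anchors* of $Q$.

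By Cramer's rule, each $x\in S\cap Q$ has $\psi(x)=\sum_zc_z(x)\psi(z)$ with $|c_z(x)|\le1$. These coefficients reproduce polynomials, so smoothness gives
$$\Big|f(x)-\sum_zc_z(x)f(z)\Big|\le(q+1)\epsilon_*.\tag{3}$$

Among all subsets of the anchors of all cells, choose a *design* $Z$ maximizing
$$2^{-|Z|}\det(I+\epsilon^{-2}K_Z).$$
Query each point of $Z$ exactly $m$ times, and let $\bar y$ be the vector of sample means. For $x\in S\cap Q$, set
$$\hat f(x)=\sum_{z\text{ anchor of }Q}c_z(x)\,w(z)^\top\bar y.$$

When no smoothness is assumed, take the single points of $S_1$ as cells and anchors, with $N=|S_1|$ and $q=1$. Then (3) holds trivially.

### 3.3 Estimating the threshold

Suppose a shortlisted point has been queried $s$ times in step 3, and its observations sum to $Y$. Its index is $(Y+m\epsilon)/s$, or $+\infty$ if $s=0$. Each round queries a point with the largest index.

## 4 Performance Analysis

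For $T\ge2$, $\gamma\ge\log(1+T)$ and $\delta\in(0,1)$, define
$$H=\min\left\{\frac{\gamma}{\log(1+\gamma)},\ \log_+\frac{T^\beta}{\gamma}\right\},\qquad \ell=1+H+\log\frac1\delta,$$
$$D=\min\left\{\frac{\gamma}{\log(1+\ell)},\ \Big(\frac T\ell\Big)^{\beta}\right\},\qquad \Phi(T,\gamma,\delta)=\sqrt{T\ell D}.$$
We assume $\ell\le T$, so $D\ge1$. For larger $\ell$ one uses the trivial bound $2T$. The restriction on $\gamma$ costs only a constant for a fixed nonzero kernel, because $\gamma_T\ge\frac12\log(1+Tk(x,x))$.

### 4.1 Regret Analysis

**Theorem 1.** *Let $\gamma_T\le\gamma$ and $\|f\|_k\le1$.*

*(a) If $f$ is $\alpha$-smooth, then GP-ShoDS, with $n$ chosen as in Appendix A.1, satisfies*
$$R(T)\le C\,\Phi(T,\gamma,\delta)\le C\sqrt{\frac{T\gamma\,\log(eT/\delta)}{\log(1+\log(eT/\delta))}}$$
*with probability at least $1-\delta$.*

*(b) Without smoothness, put $H=\gamma/\log(1+\gamma)$ in the definition of $\ell$. Then $R(T)\le C\sqrt{T\gamma\ell/\log(1+\ell)}$ with probability at least $1-\delta$, where $C$ is absolute. For fixed $\delta$, this is $O(\gamma\sqrt T/\log(1+\gamma))$.*

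The proof uses three lemmas. The first shows that the design is accurate and small.

**Lemma 1.** *Every anchor $x$ has $\sigma_Z(x)\le\epsilon$. Moreover, for all positive integers $p,t$ with $p\le\min\{|Z|,t\}$,*
$$p\log(1+t\epsilon^2/p)\le36\gamma_t.$$

For a nonnegative vector $v$ indexed by cells, let $\langle v\rangle$ be the average of its $n$ largest entries, padding with zeros if necessary. This functional is monotone and subadditive. Put $e(Q)=\max_{S\cap Q}|\hat f-f|$, where a maximum over an empty cell is zero.

**Lemma 2.** *Suppose $|Z|\le n$, and fix a cell $Q^*$. With probability at least $1-4qe^{H_0-m\epsilon^2}$, both $\langle e\rangle$ and $e(Q^*)$ are at most $5q\epsilon$.*

**Lemma 3.** *Let $f_{\mathcal L}$ be the maximum of $f$ on the shortlist. With probability at least $1-4e^{-m\epsilon^2}$, the queries of step 3 satisfy*
$$\sum_t(f_{\mathcal L}-f(x_t))\le8nm\epsilon,\qquad f_{\mathcal L}-10\epsilon\le\tau\le f_{\mathcal L}+2\epsilon.$$

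Lemma 2 allows some poor cells to survive pruning. They cost little, because a design places at most $qm$ queries in any one cell. They also cannot inflate the threshold, because $\tau$ is an average of fresh observations.

**Remark 1.** The constant in Theorem 1 is uniform over $k$ and $f$. By comparison, the proof in [1] carries a factor $\sqrt{L_0}$, where $L_0$ counts near-optimal cells and can grow with $T$.

### 4.2 Lower Bounds

In this section the noise is standard Gaussian. Call a kernel *admissible* if it is continuous, $k(x,x)\le1$, and every function in its unit ball is $\alpha$-smooth. For $\alpha\le1$, we also require these functions to be $\alpha$-Hölder with constant one, so that they meet the smoothness assumption of [1].

**Theorem 2.** *For all $T,\gamma,\delta$ as above with $\delta\le1/8$, there is an admissible kernel with $\gamma_T\le\gamma$ such that every algorithm satisfies*
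$$\Pr\big(R(T)\ge c\,\Phi(T,\gamma,\delta)\big)>\delta$$
*for some $f$ with $\|f\|_k\le1$.*

The kernel in Theorem 2 depends on $T$. The next theorem uses fixed kernels. Let $R_T^*(k)$ be the minimax expected regret over the unit ball. Implied constants may now depend on the kernel.

**Theorem 3.**

*(a) Some admissible kernel has $R_T^*(k)=\Theta(\sqrt{T\gamma_T\log T/\log\log T})$ as $T\to\infty$.*

*(b) Let $0<a<\beta$. Every admissible kernel with $\gamma_T=O(T^a)$ has $R_T^*(k)=O(T^{(1+a)/2}(\log T)^{(1-a)/2})$. Some such kernel attains this order at all large $T$.*

*(c) Some stationary admissible kernel satisfies the lower bound in (a) for infinitely many $T$.*

The main ingredient is a finite set of parameters for which adaptive measurements do not help.

**Lemma 4.** *There are absolute constants $C_1\ge1$ and $C_2\ge72^2$ with the following property. For every real $h\ge1$ and integer $n\ge C_2h$, there are $K\le2ne^{C_1h}$ vectors $g_i\in\mathbb R^n$ with $n/2\le|g_i|^2\le4n$ for which the following holds for every $T$.*

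*Let any policy choose $z_1,\dots,z_T$ in the unit ball of $\mathbb R^n$ and observe*
$$y_t=\sqrt{h/T}\;z_t^\top g+\eta_t.$$
*Put $\bar z=T^{-1}\sum_tz_t$. Then, for some $i$, under $g=g_i$ we have $\bar z^\top g_i\le9\sqrt h$ with probability at least $3/4$.*

The last lemma turns a set of vectors into a kernel.

**Lemma 5.** *There is $c_0=c_0(d,\alpha)>0$ with the following property. Let finitely or countably many nonzero vectors $v_i$ in a Hilbert space satisfy $\sum_i|v_i|^{d/\alpha}\le c_0$. Then there are functions $\chi_i:\mathcal X\to[0,1]$, supported in disjoint open cubes and each attaining the value one, such that $\phi=\sum_i\chi_iv_i$ is a feature map of an admissible kernel.*

**Remark 2.** Let $K\le2^n$, with $K/n$ larger than an absolute constant, and let $T\ge n\log K$. Apply Lemma 4 with $h$ a small multiple of $\log(K/n)$, and take the actions $g_i/(2\sqrt n)$. The calculation leading to (6) below gives regret $\Omega(\sqrt{nT\log(K/n)})$ for a linear bandit with at most $K$ fixed actions.

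### 4.3 Computational Complexity

Our improvement concerns regret only. GP-ShoDS works on a fine grid, and we do not claim the $O(T^4)$ running time stated in [1]. The design need not be a global maximizer: the proofs use only that adding or deleting one point does not increase its objective.

## 5 Conclusion

For Hölder-smooth functions and arbitrary kernels, the best universal factor multiplying $\sqrt{T\gamma_T}$ is of order $\sqrt{\log T/\log\log T}$. More generally, $\Phi(T,\gamma,\delta)$ is the optimal guarantee for a given information gain, smoothness and confidence level. Characterizing the minimax regret of each individual kernel up to constants remains open.

## Appendix A: Detailed Proofs

We prove the three theorems first and then the lemmas.

### A.1 Proof of Theorem 1

**Step 1: general parameters.** Suppose that every design the algorithm can select has at most $n$ points. We claim that, with probability at least $1-e^{-\ell}$,
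$$R(T)\le C_q\,(1+H_0/\ell)\sqrt{n\ell T},\tag{4}$$
where $C_q$ depends only on $q$. If $\epsilon_*>1$, this follows from $R(T)\le2T$.

Otherwise, let all $J$ epochs run to completion, which can only increase the regret. Let $x^*$ maximize $f$ on $S_1$, and let $Q^*$ be its cell. Write
$$f^*=f(x^*),\qquad \Delta_j(Q)=\max_{x\in S_j\cap Q}(f^*-f(x)).$$

Apply Lemmas 2 and 3 conditionally on the past. In epoch $j$, their total failure probability is at most
$$8qe^{H_0-\lambda_j}=\tfrac12e^{-\ell-(J-j)}.$$
These probabilities sum to less than $e^{-\ell}$. On the event that no failure occurs, we prove by induction that
$$x^*\in S_j,\qquad\langle\Delta_j\rangle\le64q\epsilon_j.\tag{5}$$
For $j=1$, this holds because all gaps are at most $2$ and $\epsilon_1>1/2$.

Assume (5) and write $\epsilon=\epsilon_j$. If the representative of $Q^*$ is shortlisted, its value is at least $f^*-2e(Q^*)$. Otherwise, the shortlist consists of $n$ points in distinct cells, each with estimate at least $\hat f(x^*)\ge f^*-e(Q^*)$. One of these cells has error at most $\langle e\rangle$. In both cases $f_{\mathcal L}\ge f^*-10q\epsilon$, and Lemma 3 gives
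$$f^*-20q\epsilon\le\tau\le f^*+2\epsilon.$$

It follows that $\hat f(x^*)\ge f^*-5q\epsilon\ge\tau-7q\epsilon$, so $x^*$ survives. Every survivor in a cell $Q$ has gap at most $27q\epsilon+e(Q)$. Hence $\langle\Delta_{j+1}\rangle\le32q\epsilon=64q\epsilon_{j+1}$, which completes the induction.

The design meets at most $n$ cells, in at most $q$ points each. By (5), estimation costs at most $64q^2nm_j\epsilon_j$ relative to $f^*$. Step 3 costs at most $(10q+8)nm_j\epsilon_j$. Since $m_j\le2\lambda_j/\epsilon_j^2$ and $\max f-f^*\le1/T$,
$$R(T)\le1+164q^2n\sum_{j=1}^J\frac{\lambda_j}{\epsilon_j}\le1+\frac{328q^2n}{\epsilon_*}\big(\ell+H_0+1+\log(16q)\big).$$
This proves (4).

**Step 2: choice of $n$.** For part (a), take $n=\min\{n_1,n_2\}$, where
$$n_1=\left\lfloor\frac{36\gamma}{\log(1+\ell)}\right\rfloor+1,\qquad n_2=\big\lceil2^dq(T/\ell)^\beta\big\rceil.$$
Then $n\le CD$ and $e^{-\ell}\le\delta$. We may assume $\epsilon_*\le1$, so that $n\le T$ and
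$$N\le2^d\big(T/(n\ell)\big)^{d/(2\alpha)}.$$
By (4), it suffices to show that $|Z|\le n$ and $H_0\le C\ell$.

If $n=n_2$, then $N\le2^d(T/\ell)^\beta$. Therefore $|Z|\le qN\le n$ and $H_0=0$.

Now let $n=n_1$. If $|Z|\ge n$, Lemma 1 with $p=n$ and $t=T$ gives $n\log(1+\ell)\le36\gamma$, a contradiction. To bound $H_0$, consider the two possible values of $H$.

- Suppose $H=\gamma/\log(1+\gamma)$. Then $\ell\ge\sqrt\gamma$, so $\log(1+\ell)\ge\frac12\log(1+\gamma)$. Hence $H_0\le n\le72\ell$.
- Suppose $H=\log_+(T^\beta/\gamma)$. Since $n\ell\ge\gamma$, we have $N/n\le2^d\ell\,(T^\beta/\gamma)^{1+d/(2\alpha)}$. Hence $H_0\le C\ell$.

This proves the first inequality in (a). The second holds because $\ell\le\log(eT/\delta)$ and $u/\log(1+u)$ is increasing.

For (b), use singleton cells and $n=n_1$. The bound on $|Z|$ and the first case above apply unchanged, with $q=1$. ∎

### A.2 Proof of Theorem 2

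We first record two facts. If a feature map takes values in $\mathbb R^n$ and $|\phi|^2\le s$, the AM–GM inequality gives $\gamma_T\le\frac n2\log(1+Ts/n)$.

Next, suppose that the vectors in Lemma 5 include a *block* $\sqrt\rho\,g_1,\dots,\sqrt\rho\,g_K$ from Lemma 4, and that all other vectors are orthogonal to this copy of $\mathbb R^n$. If $T\rho\ge h$, the parameters
$$\theta_i=\sqrt{\frac h{T\rho}}\;\frac{g_i}{2\sqrt n}$$
have norm at most one. They define the functions
$$f_i(x)=\sqrt{h/T}\;z(x)^\top g_i,\qquad z(x)=\sum_{j=1}^K\frac{\chi_j(x)g_j}{2\sqrt n},$$
and $|z(x)|\le1$. At the peak of $\chi_i$, we have $f_i\ge\frac14\sqrt{nh/T}$. Since $9\sqrt h\le\sqrt n/8$, Lemma 4 shows that every algorithm satisfies, for some $f_i$,
$$\Pr\big(R(T)\ge\tfrac18\sqrt{nhT}\big)\ge\tfrac34.\tag{6}$$

Put $\Lambda=\log(1/\delta)>1$, and let $C_3=C_3(d,\alpha)$ be sufficiently large.

**Case 1: $H\ge C_3\Lambda$.** Then $\ell\le3H\le3\gamma/\log(1+\gamma)\le\gamma$. Set
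$$n=\left\lfloor\frac{\gamma}{\log(1+\ell)}\right\rfloor,\qquad h=\frac{H}{2\max\{C_1,C_2\}},\qquad\rho=\frac hT.$$
We have $h\ge1$, $n\ge H/2\ge C_2h$, and $D/2\le n\le\gamma$.

Use a single block. Since $\gamma/T^\beta\le e^{-H}$,
$$\sum_i|v_i|^{d/\alpha}\le2ne^{C_1h}\Big(\frac{4nh}T\Big)^{d/(2\alpha)}\le2(4H)^{d/(2\alpha)}e^{-H/2}\le c_0.$$
Lemma 5 therefore gives an admissible kernel, and $\gamma_T\le\frac n2\log(1+4h)\le\gamma$. Since $nh\ge cD\ell$, the claim follows from (6).

**Case 2: $H<C_3\Lambda$.** Then $\Lambda\le\ell\le(C_3+2)\Lambda$, and a standard multi-armed construction suffices. Set $n=\lfloor D\rfloor$ and $s=c_1\sqrt{n\Lambda/T}$, with $c_1\le1/2$. Use the $2n$ vectors $\pm se_i$, where the $e_i$ are the coordinate vectors.

Because $n\le(T/\ell)^\beta$, we have $2ns^{d/\alpha}\le2c_1^{d/\alpha}\le c_0$ for small $c_1$. Lemma 5 applies, and $\gamma_T\le\frac n2\log(1+\Lambda)\le\gamma$.

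Let $\theta=e_1/2$. If $n=1$, let $\theta'=-\theta$. Otherwise, choose $i\ge2$ whose two cubes receive at most $2T/n$ queries in expectation under $\theta$, and let $\theta'=\theta+\frac34e_i$. In both cases the chain rule gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le Ts^2/n\le\Lambda/4.$$

Let $E$ be the event that at least $T/2$ queries fall in the cube of $+se_1$. The regret is at least $Ts/8$ on $E^c$ under $\theta$, and on $E$ under $\theta'$. The Bretagnolle–Huber inequality [21, Theorem 14.2] gives
$$P_\theta(E^c)+P_{\theta'}(E)\ge\tfrac12e^{-\mathrm{KL}(P_\theta\|P_{\theta'})}\ge\tfrac12\delta^{1/4}>2\delta.$$
Since $Ts/8\ge c\sqrt{T\ell D}$, the theorem follows. ∎

The same construction shows that Theorem 1(b) is sharp for fixed $\delta\le1/8$, large $T$ and $\gamma\le\sqrt T$. Take $n=\lfloor\gamma/\log(1+\gamma)\rfloor$, $h=n/C_2$ and $\rho=h/T$, with arbitrary disjoint continuous bumps. Then $k(x,x)\le4nh/T\le1$ and $\gamma_T\le\gamma$, and (6) gives regret $\Omega(n\sqrt T)$.

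### A.3 Proof of Theorem 3

**Upper bounds.** For (a), apply Theorem 1 with $\delta=1/T$.

For (b), use the parameters $\ell=1+\log T$ and $n=\lfloor36\gamma_t/\log2\rfloor+1$, where $t=\lceil T/\ell\rceil$. If $\epsilon_*\le1$, then $n\le t$ and $t\epsilon_*^2/n\ge1$, so Lemma 1 gives $|Z|<n$. Also $H_0\le\log N\le C\ell$. By (4), the expected regret is $O(\sqrt{T\ell(T/\ell)^a})$, as claimed.

**Lower bounds in (a) and (b).** Take mutually orthogonal blocks with parameters $(n_i,h_i,\rho_i)$, for $i\ge i_0$. Lemma 5 applies for large $i_0$, provided that
$$\sum_in_ie^{C_1h_i}(n_i\rho_i)^{d/(2\alpha)}<\infty.\tag{7}$$
Each $\phi(x)$ lies in one block, so
$$\gamma_T\le\sum_j\frac{n_j}2\log(1+4T\rho_j).\tag{8}$$
In both constructions below, $h_i\ge1$ and $n_i\ge C_2h_i$ for large $i$. Given a large $T$, let $i$ be the largest index with $T\rho_i\ge h_i$. Then (6) gives $R_T^*(k)=\Omega(\sqrt{n_ih_iT})$.

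For (a), take
$$n_i=2^i,\qquad\rho_i=1/i!,\qquad h_i=c_2\log(i!),$$
with $c_2=\min\{1,d/(4\alpha C_1)\}$. Then (7) holds.

For large $T$, the selected index satisfies $i!\le T<h_{i+1}(i+1)!\le i^3\,i!$. Hence $h_i\asymp\log T$ and $\log i\asymp\log\log T$. Moreover, $T\rho_j\le i^{3+i-j}$ for every $j$. In (8), the terms with $j\le i+3$ therefore sum to $O(2^i\log i)$, and the remaining terms sum to $O(2^i)$. Thus $n_i=\Omega(\gamma_T/\log\log T)$, which proves (a).

For (b), take
$$n_i=\lceil2^{ai}\rceil,\qquad\rho_i=2^{-i},\qquad h_i=c_2i.$$
The terms of (7) are $O\big(e^{C_1c_2i}\,2^{-i(\beta-a)(1+d/(2\alpha))}\big)$, so the series converges for small $c_2$. By (8), $\gamma_T=O(T^a)$. The selected index has $2^i\asymp T/\log T$, which proves (b).

**Part (c).** We use a kernel that depends only on the first coordinate, again written $x$. Let $r=\lfloor\alpha\rfloor+1$, let $n_1$ be large, and put $n_{i+1}=\lceil e^{2n_i}\rceil$ and $a_i=10^{-rn_i}$. Define
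$$k(x,x')=\sum_i\frac{a_i^2}{n_i}\sum_{n_i<j\le2n_i}\cos\big(2\pi3^j(x-x')\big).$$
By Cauchy–Schwarz, all derivatives of order at most $r$ of a function in the unit ball are bounded by $\big(\sum_ia_i^2(2\pi9^{n_i})^{2r}\big)^{1/2}\le1$. Hence $k$ is admissible.

Fix $i$, and write $n=n_i$ and $T=\lfloor n^2/(16a_i^2)\rfloor$. Then $\log T\asymp n$. Information gain is subadditive over sums of kernels, so
$$\gamma_T\le\sum_jn_j\log\Big(1+\frac{Ta_j^2}{2n_j}\Big)=O(n\log n).$$
Here we used $\sum_{j<i}n_j\le\log n$ and $T\sum_{j>i}a_j^2\le1$.

For signs $s_j\in\{\pm1\}$, the function
$$f_s(x)=\frac{a_i}n\sum_{n<j\le2n}s_j\cos(2\pi3^jx)$$
has norm at most one. The Riesz product $\prod_j(1+s_j\cos(2\pi3^jx))$ is a probability density, and the integral of $f_s$ against it is $a_i/2$. Thus $\max f_s\ge a_i/2$.

Flipping one sign changes the law of the history by KL divergence at most $2Ta_i^2/n^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniformly random signs, it follows that $\mathbb E[s_j\cos(2\pi3^jx_t)]\le1/4$ for all $j$ and $t$.

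The average regret is therefore at least $Ta_i/4=\Omega(n\sqrt T)$, which is $\Omega(\sqrt{T\gamma_T\log T/\log\log T})$. ∎

### A.4 Proof of Lemma 1

For an anchor $x\notin Z$, optimality of $Z$ and (2) give $\sigma_Z^2(x)\le\epsilon^2$. For $x\in Z$, the same bound follows by taking a coordinate vector in (1).

Comparing $Z$ with $Z\setminus\{z\}$ gives $\sigma^2_{Z\setminus\{z\}}(z)\ge\epsilon^2$. Take $Y\subseteq Z$ of size $p$. By (1), $\sigma^2_{Y\setminus\{z\}}(z)\ge\epsilon^2$ for every $z\in Y$. Cramer's rule and (2) then show that every diagonal entry of $(I+\epsilon^{-2}K_Y)^{-1}$ is at most $1/2$.

The trace of this inverse is therefore at most $p/2$. Each eigenvalue of $K_Y$ below $\epsilon^2/3$ contributes more than $3/4$ to that trace. So at least $p/3$ eigenvalues of $K_Y$ are at least $\epsilon^2/3$.

Query each point of $Y$ exactly $\lfloor t/p\rfloor\ge t/(2p)$ times. This multiplies the nonzero eigenvalues of the Gram matrix by $\lfloor t/p\rfloor$. Hence
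$$\gamma_t\ge\frac p6\log\Big(1+\frac{t\epsilon^2}{6p}\Big)\ge\frac p{36}\log\Big(1+\frac{t\epsilon^2}p\Big).\qquad∎$$

### A.5 Proof of Lemma 2

Let $\bar\eta$ be the vector of averaged noises on $Z$. For an anchor $z$, Lemma 1 and (1) give
$$|w(z)|\le1,\qquad|w(z)^\top\bar y-f(z)|\le\epsilon+|w(z)^\top\bar\eta|.$$
Let $\xi(Q)$ be the maximum of $|w(z)^\top\bar\eta|$ over the anchors of $Q$. By (3),
$$e(Q)\le3q\epsilon+q\xi(Q).$$

A sub-Gaussian variable $X$ with variance proxy $1/m$ satisfies $\mathbb Ee^{mX^2/4}\le\sqrt2$. Thus $\mathbb Ee^{m\xi(Q)^2/4}\le\sqrt2q$ for every cell. Jensen's inequality, applied to the $n$ largest entries, gives
$$\mathbb Ee^{m\langle\xi\rangle^2/4}\le\sqrt2\,q\,\frac{\max\{N,n\}}n.$$

We also have $\langle\xi\rangle\le|\bar\eta|$, and $\bar\eta$ has at most $n$ independent coordinates. So the same expectation is at most $2^{n/2}$. The smaller of the two bounds is at most $2qe^{H_0}$.

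By Markov's inequality, each of $\langle\xi\rangle$ and $\xi(Q^*)$ exceeds $2\epsilon$ with probability at most $2qe^{H_0-m\epsilon^2}$. ∎

### A.6 Proof of Lemma 3

Note that $m\epsilon^2\ge1$ and $\epsilon\le1$. Since the noise is i.i.d., we may attach an independent noise sequence to each shortlisted point $x$. Let $\zeta_{x,s}$ be its partial sums. Ville's inequality for the supermartingales $\exp(\pm\epsilon\zeta_{x,s}-s\epsilon^2/2)$ gives, for either sign and $u\ge0$,
$$\Pr\Big(\sup_{s\ge0}(\pm\zeta_{x,s}-s\epsilon/2)\ge u\Big)\le e^{-\epsilon u}.$$

Apply this with the minus sign and $u=m\epsilon$ to a best shortlisted point. Except with probability $e^{-m\epsilon^2}$, its index always stays at least $f_{\mathcal L}-\epsilon/2$.

The variables $W_x=\sup_{s\ge0}(\zeta_{x,s}-s\epsilon/2)$ are independent and satisfy $\mathbb Ee^{\epsilon W_x/2}\le2$. So, except with probability $e^{-m\epsilon^2}$,
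$$\sum_xW_x\le\frac2\epsilon(n\log2+m\epsilon^2)\le4nm\epsilon.$$

Work on both events, and suppose that $x$ is queried $s+1$ times in total. Its index just before the last query is at least $f_{\mathcal L}-\epsilon/2$. Therefore
$$s(f_{\mathcal L}-f(x))\le W_x+m\epsilon+s\epsilon.$$
Summing over $x$ gives at most $6nm\epsilon$. The last queries of the points add at most $2n\le2nm\epsilon$. This proves the regret bound.

Finally, the average of the $nm$ noise terms has absolute value at most $2\epsilon$, except with probability $2e^{-2nm\epsilon^2}$. Together with the regret bound, this gives the bounds on $\tau$. ∎

### A.7 Proof of Lemma 4

**Step 1: a Gaussian prior.** Fix $T$ and a policy, and let $g\sim G=N(0,I_n)$. Let $\omega$ be the history, including the policy's randomness. Write $P_g$ for its conditional law and $\bar P$ for its marginal law. Put
$$b=\sqrt{h/T}\sum_ty_tz_t,\qquad V=\frac hT\sum_tz_tz_t^\top.$$
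Then $V\succeq0$, $\operatorname{tr}V\le h$, and
$$u_\omega(g):=\log\frac{dP_g}{d\bar P}(\omega)=b^\top g-\tfrac12g^\top Vg-\kappa,$$
where $\kappa=\log\int e^{b^\top g-g^\top Vg/2}\,dG(g)$. Jensen's inequality gives $\kappa\ge-h/2$, and dropping $V$ gives $\kappa\le|b|^2/2$.

At every round, the posterior is Gaussian with covariance at most $I_n$. Each observation therefore contributes at most $h/(2T)$ to the mutual information between $g$ and $\omega$. Under the joint law, $\mathbb Eu_\omega(g)\le h/2$.

Since $\mathbb Ee^{-u_\omega(g)}=1$, the negative part of $u_\omega(g)$ has mean at most one. Markov's inequality gives
$$\Pr(u_\omega(g)>24h)\le\frac{h/2+1}{24h}\le\frac1{16}.$$

Under the product law $G\otimes\bar P$, the variable $e^{(z_t^\top g)^2/4}$ has mean at most $\sqrt2$. The Donsker–Varadhan inequality then shows that, under the joint law,
$$\mathbb E(z_t^\top g)^2\le4\big(h/2+\log\sqrt2\big)\le4h.$$
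Now $b=Vg+\sqrt{h/T}\sum_t\eta_tz_t$, and the last sum is a martingale. Hence $\mathbb E|b|\le2h^{3/2}+\sqrt h\le3h^{3/2}$. With $r=48h^{3/2}$, we conclude that
$$\Pr\big(|b|\le r,\ u_\omega(g)\le24h\big)\ge\tfrac78.\tag{9}$$

**Step 2: one sample for all policies.** Define a class that depends on neither $T$ nor the policy:
$$\mathcal U=\big\{g\mapsto b^\top g-\tfrac12g^\top Vg-\kappa:\ |b|\le r,\ V\succeq0,\ \operatorname{tr}V\le h,\ |\kappa|\le r^2\big\}.$$
Draw $K=\lceil ne^{C_1h}\rceil$ independent vectors $g_i\sim G$, and let $\hat G$ be their empirical law. In this step $C$ is absolute.

The Gaussian covariance bound [23, Theorem 4.7.1] states that
$$\mathbb E\Big\|\sum_{i\le p}(g_ig_i^\top-I)\Big\|\le C(\sqrt{np}+n).$$
Let $s_i$ be independent uniform signs. Applying this bound separately to the two sign classes gives $\mathbb E\|K^{-1}\sum_is_ig_ig_i^\top\|\le C\sqrt{n/K}$. The Rademacher complexity of $\mathcal U$ therefore satisfies
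$$\mathcal R:=\mathbb E\sup_{u\in\mathcal U}\frac1K\sum_is_iu(g_i)\le r\sqrt{\frac nK}+Ch\sqrt{\frac nK}+\frac{r^2}{\sqrt K}\le Ch^3e^{-C_1h/2}.$$

Put $M=e^{24h}$, and define two $M$-Lipschitz functions
$$F_1(t)=\min\{e^t,M\},\qquad F_2(t)=M\min\{1,(t-8\sqrt h)_+\}.$$
Symmetrization and contraction [22, Lemmas 26.2 and 26.9] give, for any $M$-Lipschitz $F$ and either sign,
$$\mathbb E\sup_{u\in\mathcal U}\ \pm\!\int F(u)\,d(\hat G-G)\le2M\mathcal R.$$
Consequently, the variable
$$\Xi=\sup_{u\in\mathcal U}\int F_1(u)\,d(G-\hat G)+\sup_{u\in\mathcal U}\int F_2(u)\,d(\hat G-G)$$
has mean at most $4M\mathcal R$, which is at most $1/64$ for a large absolute $C_1$. It is nonnegative because $0\in\mathcal U$. So $\Xi\le1/16$ with probability at least $3/4$.

By chi-square tail bounds, the conditions $n/2\le|g_i|^2\le4n$ hold for all $i$ except with probability $2Ke^{-n/16}$. This is at most $1/4$ when $n\ge C_2h$ and $C_2$ is large. Fix a sample that satisfies the norm conditions and $\Xi\le1/16$.

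**Step 3: transfer to the finite prior.** Put $v_\omega(g)=\bar z^\top g$. This function belongs to $\mathcal U$, and so does $u_\omega$ whenever $|b|\le r$. Since $9\sqrt h\ge8\sqrt h+1$, we have pointwise
$$e^{u_\omega}\mathbf 1\{v_\omega\le9\sqrt h\}\ge F_1(u_\omega)-F_2(v_\omega).$$
For each fixed $\omega$, the Gaussian tail bound gives $\int F_2(v_\omega)\,dG\le Me^{-32h}\le e^{-8}$. Therefore
$$\begin{aligned}
\frac1K\sum_iP_{g_i}(\bar z^\top g_i\le9\sqrt h)
&=\mathbb E_{\bar P}\int e^{u_\omega}\mathbf 1\{v_\omega\le9\sqrt h\}\,d\hat G\\
&\ge\mathbb E_{\bar P}\Big[\mathbf 1\{|b|\le r\}\int F_1(u_\omega)\,dG\Big]-e^{-8}-\tfrac1{16}\\
&\ge\tfrac78-e^{-8}-\tfrac1{16}>\tfrac34.
\end{aligned}$$
The last line uses $F_1(t)\ge e^t\mathbf 1\{t\le24h\}$ and (9). Some index $i$ attains at least the average. ∎

### A.8 Proof of Lemma 5

Let $c'\le1$ be a small constant. Let $w_i$ be the smallest integer power of two with $|v_i|\le c'w_i^\alpha$. For $c_0=2^{-d}(c')^{d/\alpha}$, we have $\sum_iw_i^d\le1$.

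Place dyadic cubes of sides $w_i$ in $\mathcal X$, in nonincreasing order of size. At each step, the occupied region is a union of dyadic cubes of the current size and has volume below one. So a free cube is available.

Let $\chi_i$ be a rescaled copy of one fixed $C^\infty$ bump, with values in $[0,1]$, support in the interior of cube $i$, and value one at its center. The supports are disjoint, and $|v_i|\to0$ in the countable case. Hence $\phi$ is continuous and $|\phi|\le1$.

A function in the unit ball of the RKHS has the form $\sum_ia_i\chi_i$ with $|a_i|\le c'w_i^\alpha$. Fix a cube of side $w$, and put $r=\lfloor\alpha\rfloor+1$.

- The terms with $w_i\le w$ contribute at most $c'w^\alpha$ in supremum norm.
- The sum of the other terms has $r$-th derivatives bounded by $Cc'w^{\alpha-r}$. On the cube, it is within $Cc'w^\alpha$ of its Taylor polynomial of degree $r-1$.

For small $c'$, the function is therefore $\alpha$-smooth.

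If $\alpha\le1$, each term is $\alpha$-Hölder with constant $Cc'$. At any pair of points at most two terms are nonzero. So the sum is $\alpha$-Hölder with constant $2Cc'$, which is at most one for small $c'$. ∎
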